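# Distributed Krasnosel'skiĭ–Mann Iterations Can Outperform the Centralized One: Optimal Rates from Local Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of agents seeks an approximate fixed point of the average of local nonexpansive operators in a real Hilbert space. Only the local operators are assumed to have fixed points, and accuracy is measured against the spread $\sigma$ of those points. We ask whether the distributed Krasnosel'skiĭ–Mann (D-KM) iteration of Li and Xie can then be faster than the centralized iteration that it imitates. It can, by a quadratic margin. With any stepsizes, $K$ centralized steps may leave a residual of $\sigma(4K)^{-1/4}$. On the complete graph, the D-KM iteration with a linearly increasing coupling gain has residual at most $\sigma/\sqrt{K+1}$, which is the exact minimax value over all deterministic algorithms. The order $K^{-1/2}$ is also reached on every fixed strongly connected digraph with doubly stochastic weights, from arbitrary initial states and with one exchange per iteration. Time-varying digraphs are handled with logarithmically many exchanges per iteration. Finally, both weak coupling and a known horizon are shown to be necessary for the speed-up.

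**Keywords:** Distributed algorithms; multi-agent networks; nonexpansive operators; Krasnosel'skiĭ–Mann iteration; minimax complexity.

## 1. Introduction

Many methods in optimization, games and numerical linear algebra are fixed point iterations of nonexpansive operators [1]. The basic one is the Krasnosel'skiĭ–Mann (KM) iteration. With stepsize $1/2$, its residual after $K$ steps is $O(d/\sqrt K)$, where $d$ is the distance from the initial point to the fixed point set [2]. Halpern's anchored iteration improves this to the optimal $2d/(K+1)$ [3,4].

In a network, each agent knows one local operator and communicates only with its neighbors. Local operators with a common fixed point were treated in [5]. Li and Xie [6] dropped that hypothesis, introduced the D-KM iteration for the average of the local operators, and proved its weak convergence under diminishing stepsizes. Later work obtained linear rates under regularity conditions [7], allowed noise and compression [8], and reached $O(1/K)$ residuals with accelerated decentralized splitting methods [9,10].

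Such guarantees rest on global information, typically the distance to a global solution. The average of operators that each have a fixed point may have none, or only a very distant one. It does have approximate fixed points [11]. Quantitative results of this type for compositions appear in [12,13], and centralized rates without fixed points appear in [14]. These works do not determine how fast a network can find an approximate fixed point in terms of local information.

The D-KM iteration is usually analyzed as a perturbed KM iteration, in which disagreement between agents is an error. This paper asks whether the disagreement can instead make it *faster than the centralized iteration*. The closest result known to us is [15], where agent-dependent stepsizes are shown, by computer-assisted performance estimation, to improve on centralized gradient descent for strongly convex problems. Here all agents share one stepsize, and the improvement is in the exponent. The contributions are as follows.

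1. With a linearly increasing coupling gain, the D-KM iteration on the complete graph is exactly minimax optimal, including the constant. It reaches residual $\delta$ in $O(\delta^{-2})$ iterations, whereas the centralized KM iteration may need $\Omega(\delta^{-4})$.
2. The same order is obtained on fixed digraphs with one exchange per iteration and no auxiliary variable. For symmetric weights, the dependence on the spectral gap is optimal for this iteration up to a logarithm. A version for time-varying digraphs is also given.
3. The exponent $1/4$ cannot be beaten by uniformly mixing weights, nor by any schedule that is independent of the horizon.

Section 2 formulates the problem, and Section 3 states the results. Sections 4 and 5 give applications and an example. Section 6 concludes, and Section 7 contains the proofs.

## 2. Preliminaries and problem formulation

### 2.1 Preliminaries

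*Notations:* Let $\mathcal H$ be a real Hilbert space, $N\ge2$, and $[N]=\{1,\dots,N\}$. The space $\mathcal H^N$ carries the normalized inner product $\langle X,Y\rangle=\frac1N\sum_i\langle x_i,y_i\rangle$, and $N\times N$ matrices act on it blockwise. Put $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$, which are complementary orthogonal projections. A doubly stochastic matrix has norm one and commutes with both. We write $\bar x=\frac1N\sum_ix_i$ and $\Delta Z_k=Z_{k+1}-Z_k$.

An operator $T$ is *nonexpansive* if it is $1$-Lipschitz. Equivalently, the displacements $h=T(y)-y$ and $h'=T(y')-y'$ always satisfy
$$
\|h-h'\|^2+2\langle h-h',y-y'\rangle\le0. \tag{1}
$$

### 2.2 Problem formulation

Agent $i$ holds a nonexpansive operator $F_i:\mathcal H\to\mathcal H$. The goal is to find a point with a small residual
$$
r(x):=F(x)-x,\qquad F:=\frac1N\sum_{i=1}^NF_i .
$$
The D-KM iteration [6] is
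$$
\hat x_{i,k}=\sum_{j=1}^Nw_{ij,k}x_{j,k},\qquad x_{i,k+1}=\hat x_{i,k}+\alpha_k\big(F_i(\hat x_{i,k})-\hat x_{i,k}\big), \tag{2}
$$
where $\alpha_k\in[0,1]$ and $W_k=(w_{ij,k})$ is doubly stochastic. Let $X_k$ and $Y_k=W_kX_k$ stack the $x_{i,k}$ and the $\hat x_{i,k}$, and let $\mathbf F(X)=(F_i(x_i))_{i\in[N]}$. After $K$ iterations agent $i$ outputs $\hat x_{i,K}$. The error is the residual plus the disagreement:
$$
\mathrm{err}_K:=\|r(\bar x_K)\|+\|\Pi Y_K\|.
$$

For $P=(p_1,\dots,p_N)\in\mathcal H^N$, define its *spread* and *local residual* by
$$
\sigma:=\|\Pi P\|,\qquad \varepsilon:=\|\mathbf F(P)-P\|. \tag{3}
$$

**Assumption 1 (Local solvability).** $F_i(p_i)=p_i$ for all $i\in[N]$, that is, $\varepsilon=0$.

Nowhere do we assume that $F$ has a fixed point or that $F_i-Id$ is bounded. For time-varying graphs we use the network model of [6].

**Assumption 2 ($Q$-strong connectivity).** The matrices $A_t$, $t\ge0$, are doubly stochastic. Their diagonal entries and all their nonzero entries are at least $\underline a>0$. The union of the graphs of any $Q$ consecutive matrices is strongly connected.

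Under Assumption 2 there are $c>0$ and $\beta\in(0,1)$, depending only on $N,Q,\underline a$, such that [16]
$$
\|A_{t+m-1}\cdots A_t-J\|\le c\beta^m\qquad(t\ge0,\ m\ge1). \tag{4}
$$

## 3. Main results

Given network weights $A$, we run (2) with $W_k=(1-\gamma_k)I+\gamma_kA$. The scalar $\gamma_k\in[0,1]$ is called the *coupling gain*.

### 3.1 The D-KM iteration on the complete graph

**Theorem 1.** Let $P\in\mathcal H^N$ be arbitrary and $K\ge1$. Run (2) from $x_{i,0}=F_i(p_i)$ with
$$
\alpha_k=1,\qquad W_k=(1-\gamma_k)I+\gamma_kJ,\qquad\gamma_k=\frac{k+1}{K+1}\quad(0\le k\le K). \tag{5}
$$
Then every agent outputs $\bar x_K$, and
$$
\|r(\bar x_K)\|\le\varrho_K:=\sqrt{\varepsilon^2+\frac{\sigma^2}{K+1}}.
$$

**Proof.** See Section 7.1. ∎

The lower bounds use one family of affine instances. Let $\mathcal H$ be infinite-dimensional. Let $\xi_1,\dots,\xi_N$ be the $N$-th roots of unity, in cyclic order, in a plane $\mathcal P\subset\mathcal H$. Let $v_*,v_0,v_1,\dots$ be orthonormal in $\mathcal P^\perp$, and put $Sx=\sum_{j\ge0}\langle x,v_j\rangle v_{j+1}$. Define
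$$
p_i=\sigma\xi_i,\qquad F_i(x)=p_i+(\sigma-\langle x,\xi_i\rangle)v_0+Sx+(\langle x,v_*\rangle+\varepsilon)v_*. \tag{6}
$$
Each $F_i$ is nonexpansive by Bessel's inequality. Since $\sum_i\xi_i=0$ and $F_i(p_i)=p_i+\varepsilon v_*$, the parameters agree with (3).

**Theorem 2.** Let $\sigma,\varepsilon\ge0$ and $K\ge1$.

(a) Suppose a deterministic algorithm receives $P$ and $\mathbf F(P)$, makes $K$ adaptive rounds of finitely many evaluations of the local operators, and outputs a point $x$. Then $\|r(x)\|\ge\varrho_K$ on some instance (6).

(b) On (6) with $\varepsilon=0$, the centralized iteration $x_{k+1}=x_k+\alpha_kr(x_k)$, with any $x_0\in\mathcal P$ and any real stepsizes, satisfies
$$
\|r(x_K)\|^2\ge\sigma^2\binom{2K}{K}4^{-K}\ge\frac{\sigma^2}{2\sqrt K}.
$$

**Proof.** See Section 7.2. ∎

**Remark 1.** Part (b) concerns a single instance, so it also covers adaptive stepsize rules. The separation does not depend on $F$ having no fixed point. Truncating the sum in $S$ to $j<K$ leaves the first $K$ steps and the final residual unchanged. For $\varepsilon=0$ it gives a finite-dimensional problem with the fixed point $\sigma(v_0+\dots+v_K)$. This point has norm $\sigma\sqrt{K+1}$, so there is no conflict with bounds of the form $O(d/K)$.

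**Remark 2.** Shift operators and resisting oracles are standard tools for lower bounds [2,4,17]. The telescoping proof of Theorem 1 is in the spirit of the analyses of Halpern's iteration [3] and its horizon-dependent dual [18]. Increasing the coupling over time also appears in decentralized penalty methods [19].

The speed-up is over the KM iteration, not over all centralized methods. For $\varepsilon=0$, Halpern's iteration anchored at $\bar p$ also attains $\varrho_K$. To see this, combine its potential inequality $K\|r(x_K)\|^2\le2\langle r(x_K),x_K-\bar p\rangle$ with $\|F(x)-\bar p\|^2\le\|x-\bar p\|^2+\sigma^2$. Iteration (2) attains the optimum with no anchor and no momentum.

### 3.2 The D-KM iteration on general graphs

Let $A$ be doubly stochastic with a strongly connected graph, and put $L=I-A$. Let $\mu\in(0,2]$ be the second smallest eigenvalue of $(L+L^\top)/2$. Put $s=1$ if $A$ is symmetric and $s=\sqrt{2/\mu}$ otherwise. Set
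$$
a=\mu/96,\qquad q=\log_2(2/a),\qquad\ell=16/\mu .
$$
For an integer $n\ge1/a$ and $K=3n$, use $W_k=I-\gamma_kL$ with
$$
(\gamma_k,\alpha_k)=
\begin{cases}
(0,\ a), & 0\le k\le n,\\[2pt]
\Big(\tfrac12\big(\tfrac{k-n}{n}\big)^q,\ a\Big), & n\le k\le2n,\\[4pt]
\Big(\tfrac12,\ a\big(\tfrac{3n+\ell-k}{n+\ell}\big)^2\Big), & 2n\le k\le3n.
\end{cases} \tag{7}
$$
The agents first work alone, then gradually turn on their links, and finally reduce the stepsize.

**Theorem 3.** Let Assumption 1 hold, let $X_0$ be arbitrary, and put $R=\|X_0-P\|+\sigma$. Then (2) with the schedule (7) satisfies
$$
\mathrm{err}_K\le\frac{360\,s\,\log_2(192/\mu)\,R}{\sqrt{\mu K}}.
$$

**Proof.** See Section 7.3. ∎

**Remark 3.** The schedule uses only $\mu$ and $K$, so the agents need not know their local fixed points. If they all start from the same $x_0$, one may take $R\le2\big(\frac1N\sum_i\operatorname{dist}^2(x_0,\operatorname{Fix}F_i)\big)^{1/2}$. Hence on every such network, for large $K$, the D-KM iteration beats the centralized one on (6) from the same initial point $x_0=0$.

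For time-varying graphs we use the familiar device of several consensus rounds per iteration [20]. Each agent keeps its state while a copy of it passes through $m$ rounds of averaging.

**Theorem 4.** Let Assumption 2 hold. In the setting of Theorem 1, replace $J$ in (5) by $\Phi_k=A_{(k+1)m-1}\cdots A_{km}$. Then
$$
\mathrm{err}_K\le\big(1+6(K+1)^2c\beta^m\big)\varrho_K .
$$
In particular, $m=O(\log K)$ gives $\mathrm{err}_K\le(1+1/K)\varrho_K$.

**Proof.** See Section 7.4. ∎

### 3.3 Limits of the speed-up

The schedules above use very weak coupling and depend on $K$. The next result shows that both features are needed, and so is the factor $\mu^{-1/2}$.

**Theorem 5.** Run (2) on the instance (6) with $\varepsilon=0$, $\sigma>0$ and $X_0=P$, using any $\alpha_k\in[0,1]$ and any doubly stochastic $W_k$.

(a) If $\|W_k-J\|\le\rho<1$ for all $k$, then $\|r(\bar x_K)\|\ge\frac15(1-\rho)^{5/4}\sigma K^{-1/4}$ for all $K\ge1$.

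(b) For every infinite schedule, $\limsup_{K\to\infty}K^{1/4}\|r(\bar x_K)\|\ge\sigma/4$.

(c) Let $A=(1-\mu)I+\mu J$ with $0<\mu\le1$, or let $A$ be the undirected ring on $N\ge3$ nodes with weights $1/3$. If $W_k=I-\gamma_kL$ with $\gamma_k\in[0,1]$, then
$$
\|r(\bar x_K)\|\ge\frac{\sigma}{2\sqrt{2\mu K+1}}.
$$

**Proof.** See Section 7.5. ∎

**Remark 4.** Part (b) covers every choice of weights and stepsizes admitted in [6]. An unknown horizon can still be handled by restarting from the stored initial state with doubled $K$, but such a restart is not a step of (2).

## 4. Applications

### 4.1 Distributed gradient descent

Suppose each $f_i$ is convex, has a $\Lambda$-Lipschitz gradient and attains its minimum. Then $F_i=Id-(2/\Lambda)\nabla f_i$ is nonexpansive [1], and (2) is distributed gradient descent. On a fixed digraph, Theorem 3 gives $\|\frac1N\sum_i\nabla f_i(\bar x_K)\|=O(\Lambda R/\sqrt K)$. Neither bounded gradients nor a minimizer of $\sum_if_i$ is required. No advantage over centralized gradient descent is claimed, since the operators (6) are not gradient steps.

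### 4.2 The shortest distance problem

Let $C_i$ be closed convex sets, possibly unbounded, with projectors $\operatorname{proj}_i$ and points $p_i\in C_i$. Applying Theorem 1 to the reflections $F_i=2\operatorname{proj}_i-Id$ gives
$$
\Big\|\frac1N\sum_i\operatorname{proj}_i(\bar x_K)-\bar x_K\Big\|\le\frac{\sigma}{2\sqrt{K+1}},
$$
even if $\sum_i\operatorname{dist}^2(\cdot,C_i)$ has no minimizer.

### 4.3 Linear equations

Consider $\sum_iG_ix=\sum_ib_i$, where $\|Id-G_i\|\le1$ and each equation $G_ix=b_i$ is solvable. Symmetry of $G_i$ is not required. Take $F_i(x)=x-G_ix+b_i$, so that the centralized KM iteration is Richardson's method. The instance (6) with $\varepsilon=0$ has this form. Thus the quadratic separation already occurs for linear equations.

## 5. An example

Take (6) with $\sigma=1$ and $\varepsilon=0$. The best centralized stepsize is $1/2$, and from $x_0=0$ it gives
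$$
r(x_K)=2^{-K}\sum_{j=0}^K\binom Kjv_j .
$$
This residual is concentrated on about $\sqrt K$ coordinates. By the recursion (20) below, the schedule (5) gives instead
$$
r(\bar x_K)=\frac1{K+1}\sum_{j=0}^Kv_j .
$$
The gradual coupling spreads the same total mass evenly over $K+1$ coordinates. To reach residual $10^{-2}$, the D-KM iteration needs $9999$ steps, while the centralized iteration needs at least $2.5\times10^7$.

## 6. Conclusion

When accuracy is measured by the spread of the local fixed points, the D-KM iteration with a gradually increasing coupling gain is quadratically faster than the centralized KM iteration in the worst case. On the complete graph it is exactly optimal. It remains open whether the logarithm in Theorem 3 is needed, what the optimal dependence on $\mu$ is for directed graphs, and what rate one exchange per iteration can achieve under Assumption 2.

## 7. Appendix

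### 7.1 Proof of Theorem 1

Put $X_{-1}=P$ and $\theta_k=1-\frac{k+1}{K+1}$ for $-1\le k\le K$. For all these $k$,
$$
X_{k+1}=\mathbf F(JX_k+\theta_k\Pi X_k),
$$
where $X_{K+1}$ is used only in the analysis. Nonexpansiveness and orthogonality give, for $0\le k\le K$,
$$
\|\Delta X_k\|^2\le\|J\Delta X_{k-1}\|^2+\|\theta_k\Pi X_k-\theta_{k-1}\Pi X_{k-1}\|^2 .
$$
Expanding the squares shows that the last term equals
$$
\theta_k\theta_{k-1}\|\Pi\Delta X_{k-1}\|^2+(\theta_{k-1}-\theta_k)\big(\theta_{k-1}\|\Pi X_{k-1}\|^2-\theta_k\|\Pi X_k\|^2\big).
$$
Now $\theta_k\theta_{k-1}\le1$ and $\theta_{k-1}-\theta_k=1/(K+1)$. Therefore
$$
\Psi_k:=\|\Delta X_k\|^2+\frac{\theta_k}{K+1}\|\Pi X_k\|^2
$$
is nonincreasing. Since $\Psi_{-1}=\varrho_K^2$,
$$
\|\Delta X_k\|\le\varrho_K\qquad(-1\le k\le K). \tag{8}
$$
Finally, $\theta_K=0$. Hence $\hat x_{i,K}=\bar x_K$, and each component of $J\Delta X_K$ equals $r(\bar x_K)$. ∎

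### 7.2 Proof of Theorem 2

For the instance (6), $F(x)=\sigma v_0+Sx+(\langle x,v_*\rangle+\varepsilon)v_*$. Thus, for all $x$ and all $j\ge0$,
$$
\langle r(x),v_*\rangle=\varepsilon,\qquad\sum_{l=0}^j\langle r(x),v_l\rangle=\sigma-\langle x,v_j\rangle. \tag{9}
$$

(a) Fix $\mathcal P$, the $\xi_i$ and $v_*$. They determine the input $P,\mathbf F(P)$.

In round $k=0,\dots,K-1$, after seeing the queries, choose a unit vector $v_k$ orthogonal to $\mathcal P$, to $v_*$, to the earlier $v_j$ and to all queries so far. Answer by (6), keeping only the terms $j<k$ in $S$. After the output $x$ is announced, extend the orthonormal system by vectors $v_K,v_{K+1},\dots\in\mathcal P^\perp$ orthogonal to all queries and to $x$.

A query of round $k$ is orthogonal to every $v_j$ with $j\ge k$, so all answers agree with the completed instance. By (9) with $j=K$ and the Cauchy–Schwarz inequality, $\|r(x)\|^2\ge\varepsilon^2+\sigma^2/(K+1)$.

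(b) The component of $r(x_k)$ in the closed span of the $v_j$ starts at $\sigma v_0$. At step $k$ it is multiplied by $(1-\alpha_k)Id+\alpha_kS$. For every real $\alpha$,
$$
|1-\alpha+\alpha e^{\mathrm it}|^2=1-4\alpha(1-\alpha)\sin^2(t/2)\ge\cos^2(t/2).
$$
Parseval's identity therefore gives
$$
\|r(x_K)\|^2\ge\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}\cos^{2K}(t/2)\,dt=\sigma^2\binom{2K}K4^{-K}.
$$
The sequence $\sqrt K\binom{2K}K4^{-K}$ is increasing and equals $1/2$ at $K=1$. ∎

### 7.3 Proof of Theorem 3

Put
$$
\mathcal D(Z)=\langle LZ,Z\rangle,\qquad H_k=\mathbf F(Y_k)-Y_k,\qquad W=I-\tfrac12L,\qquad\nu=\frac\mu4,\qquad\omega=\frac{sqR}{\sqrt{an}} .
$$
Then $X_{k+1}=Y_k+\alpha_kH_k$. The parameters satisfy $a\le1/48$, $an\ge1$, $s\ge1$ and $2\le q\le1/(4a)\le n/4$.

**Lemma 1.** For all $U,Z\in\mathcal H^N$,
$$
\|LZ\|^2\le2\mathcal D(Z),\qquad\mu\|\Pi Z\|^2\le\mathcal D(Z)\le2\|\Pi Z\|^2,
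$$
$$
\langle LU,Z\rangle\le s\sqrt{\mathcal D(U)\mathcal D(Z)},\qquad\|W\Pi Z\|\le(1-\nu)\|\Pi Z\|.
$$

**Proof.** The first inequality restates $\|Z-LZ\|\le\|Z\|$. The second follows from $LJ=JL=0$, the definition of $\mu$, and $\|L\|\le2$.

For symmetric $A$, the third is the Cauchy–Schwarz inequality for $\mathcal D$. Otherwise it follows from the first two and $\langle LU,Z\rangle\le\|LU\|\,\|\Pi Z\|$.

Lastly, $\|W\Pi Z\|^2\le\|\Pi Z\|^2-\frac12\mathcal D(Z)\le(1-2\nu)\|\Pi Z\|^2$. ∎

The next lemma covers the first two stages of (7).

**Lemma 2.** $\|\Delta X_{2n}\|\le12a\omega$ and $\|H_{2n}\|\le20\sqrt{an}\,\omega$.

**Proof.** *Step 1: two energy inequalities.* Let $k\le2n$, so that $\alpha_k=a$. Since $\gamma_k\le1/2$, Lemma 1 gives
$$
\|Y_k-JP\|^2\le\|X_k-JP\|^2-\gamma_k\mathcal D(X_k),
$$
$$
\|Y_k-P\|^2\le\|X_k-P\|^2-\gamma_k\mathcal D(X_k)+2\gamma_k\sigma\sqrt{2\mathcal D(X_k)}.
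$$
By (1) and $\mathbf F(P)=P$, we have $2\langle H_k,Y_k-P\rangle\le-\|H_k\|^2$. It follows that $2\langle H_k,Y_k-JP\rangle\le-\|H_k\|^2+2\sigma\|H_k\|$. Expanding $X_{k+1}=Y_k+aH_k$ and using Young's inequality, we obtain
$$
\|X_{k+1}-P\|^2\le\|X_k-P\|^2-\tfrac{\gamma_k}2\mathcal D(X_k)-\tfrac a2\|H_k\|^2+4\gamma_k\sigma^2, \tag{10}
$$
$$
\|X_{k+1}-JP\|^2\le\|X_k-JP\|^2-\gamma_k\mathcal D(X_k)-\tfrac a4\|H_k\|^2+4a\sigma^2. \tag{11}
$$
Since $\|X_0-JP\|\le R$, summing (11) gives
$$
\|X_k-JP\|^2+\sum_{j<k}\gamma_j\mathcal D(X_j)\le13anR^2\qquad(k\le2n+1). \tag{12}
$$

*Step 2: an unweighted bound.* Let $k_0\in(n,2n]$ be the first index with $\gamma_{k_0}\ge1/n$. Then $\sum_{j<k_0}\gamma_j\le1$. So for $k\le k_0$, (10) gives $\|X_k-P\|\le2R$, and hence $\mathcal D(X_k)\le2(3R)^2=18R^2$.

For $k_0\le k<2n$, divide (10) by $\gamma_k$ and use $\gamma_{k+1}\ge\gamma_k$:
$$
\tfrac12\mathcal D(X_k)\le\frac{\|X_k-P\|^2}{\gamma_k}-\frac{\|X_{k+1}-P\|^2}{\gamma_{k+1}}+4\sigma^2 .
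$$
The right-hand sides sum to at most $8nR^2$. Combining the two ranges,
$$
\sum_{k=n}^{2n-1}\mathcal D(X_k)\le34nR^2. \tag{13}
$$

*Step 3: the increments.* The map $T=(1-a)Id+a\mathbf F$ is nonexpansive, and $X_{k+1}=T(X_k)$ for $k\le n$. So $\|\Delta X_k\|=a\|H_k\|$ is nonincreasing for $k\le n$. Summing (10) over this range gives $\|\Delta X_n\|^2\le2aR^2/n$.

For $n\le k<2n$, put $\delta_k=\gamma_{k+1}-\gamma_k$ and $U=\gamma_{k+1}\Delta X_k+\delta_kX_k$. Then $\Delta Y_k=\Delta X_k-LU$ and $\|\Delta X_{k+1}\|\le\|\Delta Y_k\|$. Using $\|LU\|^2\le2\mathcal D(U)\le\mathcal D(U)/\gamma_{k+1}$ and then Lemma 1,
$$
\begin{aligned}
\|\Delta X_{k+1}\|^2&\le\|\Delta X_k\|^2+\frac{2\delta_k\langle LU,X_k\rangle-\mathcal D(U)}{\gamma_{k+1}}\\
&\le\|\Delta X_k\|^2+\frac{s^2\delta_k^2}{\gamma_{k+1}}\mathcal D(X_k).
\end{aligned} \tag{14}
$$
With $j=k+1-n$, convexity of $t\mapsto t^q$ gives $\delta_k\le q\gamma_{k+1}/j$. There are two cases.

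- If $j\le n/2$, then $\delta_k^2/\gamma_{k+1}\le\frac{q^2}{2n^2}(j/n)^{q-2}\le q^2a/n^2$, because $2^{1-q}=a$.
- If $j>n/2$, then $q/j\le1/2$. So $\gamma_{k+1}\le2\gamma_k$ and $\delta_k^2/\gamma_{k+1}\le8q^2\gamma_k/n^2$.

Summing (14) and using (12) and (13),
$$
\|\Delta X_{2n}\|^2\le\frac{2aR^2}n+\frac{s^2q^2}{n^2}(34+104)\,anR^2\le140a^2\omega^2 .
$$
This proves the first claim. For the second, apply (11) at $k=2n$ together with (12):
$$
\tfrac a4\|H_{2n}\|^2\le2\sqrt{13an}\,R\cdot12a\omega+4aR^2\le91\,asqR^2 .
$$
Hence $\|H_{2n}\|\le20sqR=20\sqrt{an}\,\omega$. ∎

*Proof of Theorem 3.* It remains to analyze the third stage. For $2n\le k\le K$, put
$$
u_k=JH_k,\qquad V_k=\Pi H_k,\qquad E_k=\Pi Y_k .
$$
For $2n\le k<K$, we have
$$
\Delta Y_k=\alpha_ku_k+\Delta E_k,\qquad E_{k+1}=W(E_k+\alpha_kV_k). \tag{15}
$$
Define $\phi_k=\|\Delta E_k\|/\sqrt{\alpha_k}$ and $\psi_k=\|\Delta V_k\|/\sqrt{\alpha_k}$. Let $\phi$ and $\psi$ be the Euclidean norms of these sequences over $2n\le k<K$, and let $M=\max_{2n\le k\le K}\|V_k\|$.

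We have $au_{2n}=J\Delta X_{2n}$ and $\Delta E_{2n}=W\Pi\Delta X_{2n}$. So Lemma 2 and the Cauchy–Schwarz inequality give
$$
\|u_{2n}\|\le12\omega,\qquad\phi_{2n}\le12\sqrt a\,\omega,\qquad M\le\sqrt{an}\,(20\omega+\psi). \tag{16}
$$

*The mean displacement.* Apply (1) to $Y_{k+1}$ and $Y_k$, and split the result into its $J$ and $\Pi$ parts:
$$
\|\Delta u_k\|^2+2\alpha_k\langle\Delta u_k,u_k\rangle\le-\|\Delta V_k\|^2-2\langle\Delta V_k,\Delta E_k\rangle\le2\|\Delta E_k\|^2-\tfrac12\|\Delta V_k\|^2 .
$$
The left side is at least $\alpha_k(\|u_{k+1}\|^2-\|u_k\|^2)$. Dividing by $\alpha_k$ and summing,
$$
\|u_K\|^2+\tfrac12\psi^2\le144\omega^2+2\phi^2. \tag{17}
$$

To bound $\phi$, note that $1/\ell=\nu/4$. Hence (7) gives
$$
(1-\nu)\frac{\alpha_k}{\alpha_{k+1}}\le(1-\nu)\Big(1+\frac\nu4\Big)^2\le1-\frac\nu2,\qquad0\le\alpha_k-\alpha_{k+1}\le\frac{2\sqrt{a\alpha_k}}n. \tag{18}
$$
By (15), for $2n\le k\le K-2$,
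$$
\Delta E_{k+1}=W\big(\Delta E_k+\alpha_{k+1}\Delta V_k+(\alpha_{k+1}-\alpha_k)V_k\big).
$$
Lemma 1 and (18) then give
$$
\phi_{k+1}\le(1-\nu/2)\phi_k+a\psi_k+2\sqrt a\,M/n .
$$
The sequence $((1-\nu/2)^j)_{j\ge0}$ has sum $2/\nu$ and Euclidean norm at most $\sqrt{2/\nu}$. By Young's convolution inequality, (16) and $2a/\nu=1/12$,
$$
\phi\le\sqrt{\frac2\nu}\,\phi_{2n}+\frac2\nu\Big(a\psi+2\sqrt{\frac an}\,M\Big)\le\sqrt{12}\,\omega+\frac{3\psi+40\omega}{12}\le7\omega+\frac\psi4 .
$$
Inserting this in (17) gives $\|u_K\|^2+\psi^2/4\le340\omega^2$. Therefore
$$
\|u_K\|\le19\omega,\qquad\psi\le37\omega,\qquad M\le57\sqrt{an}\,\omega. \tag{19}
$$

*The disagreement.* By (15) and (18),
$$
\frac{\|E_{k+1}\|}{\alpha_{k+1}}\le\Big(1-\frac\nu2\Big)\Big(\frac{\|E_k\|}{\alpha_k}+M\Big),\qquad\text{so}\qquad\frac{\|E_K\|}{\alpha_K}\le\frac{\|E_{2n}\|}a+\frac{2M}\nu .
$$
Moreover, $(I-W)E_{2n}=aWV_{2n}-\Delta E_{2n}$, which gives $\nu\|E_{2n}\|\le aM+12a\omega$. Since $\ell=1/(6a)$ and $a/\nu=1/24$, we have $\alpha_K/\nu\le1/(864(an)^2)$. With (19) and $an\ge1$,
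$$
\|E_K\|\le\frac{\alpha_K}{\nu}(3M+12\omega)\le\frac{183\sqrt{an}\,\omega}{864(an)^2}\le\omega .
$$

Finally, $\|\mathbf F(JY_K)-\mathbf F(Y_K)\|\le\|E_K\|$, so $\|r(\bar x_K)\|\le\|u_K\|+\|E_K\|\le20\omega$. Thus
$$
\mathrm{err}_K\le21\omega=\frac{21\sqrt{288}\,sqR}{\sqrt{\mu K}}\le\frac{360\,sqR}{\sqrt{\mu K}},
$$
and $q=\log_2(192/\mu)$. ∎

### 7.4 Proof of Theorem 4

Let $X_k^\circ$ and $Y_k^\circ$ be the iterates of Theorem 1, and put $\eta=c\beta^m$. By (8), for $0\le k\le K$,
$$
\|\Pi X_k^\circ\|\le\sigma+(K+1)\varrho_K\le2(K+1)\varrho_K .
$$
Since $(\Phi_k-J)J=0$,
$$
Y_k-Y_k^\circ=W_k(X_k-X_k^\circ)+\gamma_k(\Phi_k-J)\Pi X_k^\circ .
$$
Also $X_0=X_0^\circ$ and $\|X_{k+1}-X_{k+1}^\circ\|\le\|Y_k-Y_k^\circ\|$. Induction and (4) give $\|Y_K-Y_K^\circ\|\le2(K+1)^2\eta\varrho_K$. The claim follows from Theorem 1, because $\Pi Y_K^\circ=0$ and $r$ is $2$-Lipschitz. ∎

### 7.5 Proof of Theorem 5

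By scaling, take $\sigma=1$. Write $r_k=r(\bar x_k)$ and
$$
g_k(j)=1-\langle\bar x_k,v_j\rangle\quad(j\ge0),\qquad g_k(-1)=\frac1N\sum_i\langle\hat x_{i,k},\xi_i\rangle .
$$
Averaging (2) over the agents gives
$$
g_{k+1}(j)=(1-\alpha_k)g_k(j)+\alpha_kg_k(j-1),\qquad g_0(j)=1\qquad(j\ge0). \tag{20}
$$
The $\mathcal P$-component of every state is a convex combination of the $\xi_i$, so $|g_k(-1)|\le1$. By (20), $|g_k(j)|\le1$ for all $j$, and $g_k(j)=1$ for $j\ge k$. By (9) and the Cauchy–Schwarz inequality,
$$
|g_K(j)|\le\sqrt{j+1}\,\|r_K\|,\qquad|g_K(j')-g_K(j)|\le\sqrt{j'-j}\,\|r_K\|\qquad(0\le j\le j'). \tag{21}
$$

**Lemma 3.** Let $j_0\in\{-1,0\}$, $m\ge0$ and $\rho\in[0,1)$. If $g_k(j_0)\le\rho$ for all $k\ge m$, then for every $K>m$,
$$
\|r_K\|\ge\frac{1-\rho}{2\big(\sqrt{6K/(1-\rho)}+m+2\big)^{1/2}} .
$$

**Proof.** Let $B_m,\dots,B_{K-1}$ be independent Bernoulli variables with means $\alpha_m,\dots,\alpha_{K-1}$, and let $B$ be their sum. Start a walk at $(K,j)$ that moves from $(k+1,l)$ to $(k,l-B_k)$. Stop it when its time reaches $m$ or its index reaches $j_0$. By (20), $g_K(j)$ is the expected value of $g$ at the stopping point.

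If $B>j$, the walk stops at index $j_0$, where $g\le\rho$. If $B<j-m$, it stops at time $m$ at an index above $m$, where $g=1$. Hence, for $j\ge0$,
$$
1-2\,\mathbb P(B\ge j-m)\le g_K(j)\le\rho+\mathbb P(B\le j).
$$
Put
$$
h=\sqrt{\frac{3K}{2(1-\rho)}},\qquad j_-=\lfloor\mathbb EB-h\rfloor,\qquad j_+=\lceil\mathbb EB+h\rceil+m .
$$
Since $\operatorname{Var}B\le K/4$, Chebyshev's inequality gives $\mathbb P(|B-\mathbb EB|\ge h)\le(1-\rho)/6$. Thus $g_K(j_+)\ge1-(1-\rho)/3$.

If $j_-\ge0$, then $g_K(j_-)\le\rho+(1-\rho)/6$, so $g_K(j_+)-g_K(j_-)\ge(1-\rho)/2$. If $j_-<0$, then $j_++1\le j_+-j_-$ and $g_K(j_+)\ge(1-\rho)/2$. In both cases (21) gives
$$
\frac{1-\rho}2\le\sqrt{j_+-j_-}\,\|r_K\|\le\sqrt{2h+m+2}\,\|r_K\| .\qquad∎
$$

*Proof of Theorem 5.* (a) Let $Z_k$ stack the $\mathcal P$-components of the $x_{i,k}$, and let $\Xi=(\xi_i)_{i\in[N]}$. Since $J\Xi=0$ and $\|Z_k\|\le\|\Xi\|=1$,
$$
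g_k(-1)=\langle(W_k-J)Z_k,\Xi\rangle\le\rho .
$$
Apply Lemma 3 with $j_0=-1$ and $m=0$. The claim follows from $K/(1-\rho)\ge1$ and $2(\sqrt6+2)^{1/2}<5$.

(b) If $\|r_k\|$ does not tend to zero, the upper limit is infinite. Otherwise $g_k(0)\to0$ by (21). Lemma 3 then applies with $j_0=0$, any $\rho\in(0,1)$ and a suitable $m$. Letting $K\to\infty$ and then $\rho\to0$ gives
$$
\liminf_{K\to\infty}K^{1/4}\|r_K\|\ge\frac1{2\cdot6^{1/4}}>\frac14 .
$$

(c) For both networks, $L\Xi=\mu\Xi$ and $\mu\le1$. Hence $Z_k=c_k\Xi$ with $c_0=1$ and $c_k\in[0,1]$, where
$$
g_k(-1)=(1-\gamma_k\mu)c_k,\qquad c_{k+1}=g_k(-1)+\alpha_k\big(1-g_k(-1)\big).
$$
Summing (20) over $j$ and $k$ gives
$$
\sum_{j\ge0}\big(1-g_K(j)\big)=\sum_{k<K}\alpha_k\big(1-g_k(-1)\big)\le\sum_{k<K}(c_{k+1}-c_k+\mu)\le\mu K .
$$
The terms on the left are nonnegative, so some $j\le2\mu K$ has $g_K(j)\ge1/2$. The first inequality in (21) completes the proof. ∎
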